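# Invariance and the Factor 2 in Minimum Distance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Liu showed that, in smooth models, a minimum distance (MD) functional is at most twice as sensitive as necessary to small contaminations in its own metric, and that Hilbertian metrics lose nothing. We ask whether the factor 2 can be avoided by an invariant metric in which the unsmoothed empirical distribution converges at rate $n^{-1/2}$. Let $\kappa$ be the worst factor over regular parametric models.

Every bounded metric that is a norm of $P-Q$, and is location and scale invariant, has $\kappa=2$. On the line, among root-$n$ metrics invariant under all increasing homeomorphisms, the infimum of $\kappa$ is 1 and it is not attained. It is attained if the rate is relaxed to $n^{-1/2+\eta}$, for any $\eta>0$.

If only affine invariance is required, $\kappa=1$ is attained at the root-$n$ rate in every dimension, by a Hilbertian metric on the laws that give each hyperplane mass less than $\frac12$.

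*Key words and phrases.* Minimum distance, quantitative robustness, distribution-free metric, Cramér–von Mises discrepancy, geodesic distance.

## 1. Introduction

The properties of a minimum distance estimator can largely be read off from its metric. Donoho and Liu (1988) identified three useful features that a metric may have.

1. *Invariance.* The solutions of the MD problem are then equivariant.
2. *Root-$n$ convergence of the empirical distribution.* In smooth models the estimate is then root-$n$ consistent, with no smoothing of the data.
3. *Hilbertian geometry.* The functional then has the smallest possible sensitivity to contamination in that metric. Otherwise it may lose a factor of 2.

None of their metrics has all three. The Kolmogorov distance has the first two and loses the full factor. The Hellinger distance lacks the second, and Millar's (1981) $L_2$ distance lacks the first. The Cramér–von Mises discrepancy comes closest, but it is not a metric.

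Must an invariant root-$n$ metric pay the factor 2? Write $\kappa$ for the worst factor that a metric pays over regular models; precise definitions are in Section 2. We show that the answer depends both on linearity and on the amount of invariance.

- A bounded, location and scale invariant *norm* always has $\kappa=2$.
- On the line there are root-$n$ metrics with the Kolmogorov distance's invariance under increasing homeomorphisms and with $\kappa$ arbitrarily close to 1.
- No root-$n$ metric with that invariance has $\kappa=1$. This needs no assumption of convexity or smoothness. At the rate $n^{-1/2+\eta}$, however, $\kappa=1$ is possible.
- Under affine invariance alone, all three features are compatible in every dimension, provided that laws with at least half their mass on a hyperplane need not be distinguished from one another.

*Contents of this paper.* Section 2 fixes notation. Sections 3, 4 and 5 treat normed, distribution-free and affine-invariant metrics. Section 6 discusses the results and their sources, and Section 7 contains the proofs.

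*An application.* For multivariate normal location and scatter, Donoho and Liu used the halfspace and strip metrics, and conjectured that these have twice the best sensitivity. Section 5 gives a replacement. Its MD solutions are affine equivariant and root-$n$ consistent, and the functional does not break down under variation contamination of any size below $\frac12$. Its sensitivity to contamination in its own metric is exactly optimal.

## 2. Background on sensitivity and invariance

Let $\mu$ be a finite metric between probabilities on $\mathbf R^d$, and let $\{P_\theta\}$ be a model with parameter in $\mathbf R^k$. We take the true parameter to be 0. An *MD solution* at $P$ is any minimizer $\hat\theta$ of $\mu(P,P_\theta)$. The bias-distortion curve and the gauge are

$$b(\varepsilon)=\sup\{|\hat\theta|:\ \hat\theta\text{ is an MD solution at some }P\text{ with }\mu(P,P_0)\le\varepsilon\},$$

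$$b_0(\varepsilon)=\sup\{|\theta|:\ \mu(P_\theta,P_0)\le\varepsilon\}.$$

No Fisher-consistent functional has maximum bias below $b_0$, and the triangle inequality gives

$$b_0(\varepsilon)\le b(\varepsilon)\le b_0(2\varepsilon). \tag{2.1}$$

Call the model *regular* if $P_0$ has a Lebesgue density, the model is differentiable in quadratic mean at the interior point 0 with nonsingular Fisher information, and $0<b_0(\varepsilon)\to0$ as $\varepsilon\downarrow0$. The last condition expresses identifiability. Define

$$\kappa(\mu)=\sup_{\text{regular models}}\ \limsup_{\varepsilon\downarrow0}\frac{b(\varepsilon)}{b_0(\varepsilon)} .$$

Thus $\kappa(\mu)=1$ says that MD has optimal sensitivity at every regular model.

We use the following terms for $\mu$.

- *Normed:* $\mu(P,Q)=\|P-Q\|$ for a norm on the finite signed measures of total mass zero.
- *Hilbertian:* $\mu(P,Q)=\|\Phi(P)-\Phi(Q)\|$ for a map $\Phi$, not necessarily linear, into a Hilbert space.
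- *Root-$n$:* for every $P$, the empirical measure $P_n$ of an iid sample satisfies $\mu(P_n,P)=O_P(n^{-1/2})$.
- *Distribution-free* (for $d=1$): $\mu(F\circ g,G\circ g)=\mu(F,G)$ for all distribution functions $F,G$ and all increasing homeomorphisms $g$ of $\mathbf R$.

Probabilities and expectations are outer ones where necessary. We write $V$ for the variation distance and $H$ for the Hellinger distance, with $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. We write $K$ for the supremum of $|P(A)-Q(A)|$ over halfspaces $A$, which on the line is the Kolmogorov distance. Positive constants $c,C$ may change from line to line.

## 3. Normed metrics

The Kolmogorov, Kuiper, variation, halfspace and strip distances are all norms. One might hope to improve on them by choosing a norm with a rounder unit ball. Scale invariance prevents this.

**Proposition 3.1.** *Let $\mu$ be a bounded normed metric on the probabilities on $\mathbf R^d$, invariant under translations and positive dilations. Then $\kappa(\mu)=2$. The factor 2 is approached by one-parameter models that are linear perturbations of the standard normal density.*

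The reason is geometric. Copies of one density at very different scales generate a nonreflexive space, and the unit ball of such a space has plane sections that are almost square. Projection onto a line nearly parallel to a side of the square almost doubles the length of some vectors.

## 4. Distribution-free metrics

We now give up linearity, and ask for much more invariance.

**4.1. A family of path metrics.** Fix $s$ and $p$ in one of the two ranges

$$\text{(i)}\quad p>2,\ \ \tfrac1p<s<\tfrac12;\qquad\qquad\text{(ii)}\quad p=2,\ \ \tfrac12<s<1 .$$

Let $X$ be the space of continuous functions $u$ on $[0,1]$ with $u(0)=u(1)=0$ and

$$\|u\|^p=\int_0^1\!\!\int_0^1\frac{|u(y)-u(z)|^p}{|y-z|^{1+sp}}\,dy\,dz<\infty .$$

A *path* is a family of distribution functions $G_t$, $0\le t\le1$, together with a jointly measurable *field* $u_t\in X$, such that the *length* $\int_0^1\|u_t\|\,dt$ is finite and

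$$G_t(x)=G_0(x)+\int_0^tu_r(G_r(x))\,dr\qquad\text{for all }x,t .$$

The velocity is thus measured on the current probability scale, as in the Cramér–von Mises discrepancy. Let $\mu_{s,p}(F,G)$ be the infimum of the lengths of paths from $F$ to $G$.

**Proposition 4.1.** *In either range, $\mu=\mu_{s,p}$ is a distribution-free metric on all probabilities on $\mathbf R$, and:*

(a) $cK\le\mu\le CK^{1-s}$ *and* $\mu\le CH$.

(b) $\sup_FE\mu(F_n,F)$ *is* $O(n^{-1/2})$ *in range* (i) *and* $O(n^{s-1})$ *in range* (ii).

(c) *At every regular model $b_0(\varepsilon)/\varepsilon$ has a finite positive limit, and*

$$\kappa(\mu)\le p-1 .$$

By (a), these metrics have the same uniform structure as the Kolmogorov distance. Their neighborhoods therefore allow for both gross errors and rounding.

**4.2. The factor 1 is not attained.** The two ranges meet at $p=2$, $s=\frac12$, where the construction fails. The next result shows that no other construction can fill the gap.

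**Proposition 4.2.** *Every distribution-free root-$n$ metric on the probabilities on $\mathbf R$ has $\kappa>1$. This holds even if only one-parameter models are considered.*

The proof first shows that such a metric has an infinitesimal norm. If $\kappa=1$, the norm comes from an inner product. The root-$n$ rate then forces a Hilbert–Schmidt condition, under which any single quantile can be moved at arbitrarily small cost. This makes distinct distributions lie at distance zero.

**Corollary 1.** *Among distribution-free root-$n$ metrics, the infimum of $\kappa$ is 1 and is not attained. For each $\eta>0$, some distribution-free metric has $\kappa=1$ and $\sup_FE\mu(F_n,F)=O(n^{-1/2+\eta})$.*

## 5. Affine-invariant metrics

The obstruction in Proposition 4.2 disappears for the affine group. Let $\mathcal P_*$ be the set of probabilities on $\mathbf R^d$ that give every hyperplane mass less than $\frac12$. Write $gP$ for the image of $P$ under an invertible affine map $g$.

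**Proposition 5.1.** *For each $d$ there is an affine-invariant Hilbertian pseudometric $\mu$ on the probabilities on $\mathbf R^d$ with the following properties.*

(a) $\mu\le K$. *In particular, $\mu$ is root-$n$.*

(b) *If $P\in\mathcal P_*$ and $\mu(Q_j,P)\to0$, then $Q_j\to P$ weakly. In particular, $\mu$ is a metric on $\mathcal P_*$.*

(c) $\kappa(\mu)=1$.

(d) *Let $P_0$ have a density, and let $\varepsilon<\frac12$. For all $P$ with $V(P,P_0)\le\varepsilon$, the minimizers $g$ of $\mu(P,gP_0)$ exist and lie in one compact set of invertible affine maps.*

The distance does not depend on the model. To construct it, we record features of $P$ in every affine frame in which a majority of its mass is well spread out, and integrate over frames.

## 6. Discussion

**6.1. Implications.** Table 1 lists the infimum of $\kappa$ in each class. The first row follows from Donoho and Liu's Proposition 4.5, applied for example to the Gaussian kernel metric.

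**Table 1**

| Invariance | Bounded norms | All root-$n$ metrics |
|---|---|---|
| Translations | 1, attained | 1, attained |
| Affine maps | 2 | 1, attained on $\mathcal P_*$ |
| Increasing homeomorphisms of $\mathbf R$ | 2 | 1, not attained |

Proposition 3.1 shows that the bandwidth in a bounded kernel metric cannot be eliminated by passing to another bounded norm, unless the whole worst-case gain in sensitivity is given up. Proposition 4.2 shows that the Cramér–von Mises discrepancy cannot be replaced by a metric that keeps its invariance and its rate and is optimal at all regular models.

**6.2. Limitations.** As in Donoho and Liu, sensitivity refers to neighborhoods in the estimating metric. The two negative results concern the worst regular model, and need not hold at a given model. Proposition 4.2 concerns the rate of the *metric*: a more slowly converging metric may still give a root-$n$ consistent *estimate*. We do not determine the best rate compatible with $\kappa=1$ for distribution-free metrics, and we offer no algorithm for computing the new distances.

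**6.3. Relation to earlier work.** Optimal sensitivity for the Hellinger distance is due to Beran (1977). Donoho and Liu (1988) proved it for Hilbertian metrics, and obtained the factor 2 for the Kolmogorov and variation distances. Later kernel estimators [Briol, Barp, Duncan and Girolami (2019); Chérief-Abdellatif and Alquier (2022)] use Hilbertian root-$n$ metrics that are not scale invariant. The halfspace-type projections of Zhu, Jiao and Steinhardt (2022) are analyzed through bounds of the form (2.1). The $\rho$-estimators of Baraud, Birgé and Sart (2017) obtain Hellinger robustness without smoothing, but are built from tests.

The link between square sections and the constant 2 is familiar in Banach space geometry; compare Thele (1974). Proposition 3.1 adds that statistical invariance forces such sections. We rely on two theorems of James (1947, 1964), stated where they are used.

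On groups of smooth diffeomorphisms, distances like $\mu_{s,p}$ are known as right-invariant Sobolev distances. In one dimension they are nondegenerate exactly when $sp>1$; see Michor and Mumford (2005), Bauer, Bruveris, Harms and Michor (2013), Bauer, Harms and Preston (2018) and Jerrard and Maor (2019). From that work we take the definition, the use of left composition with smooth maps, and the device of carrying a point along with a narrow bump. What we add is the treatment of discrete laws, the empirical rate and the sensitivity bound. Also, Proposition 4.2 applies to arbitrary metrics, not only to geodesic ones.

Two other results are related to Proposition 4.2. Steinwart (2024, Example 5.2) shows that no reproducing kernel Hilbert space contains the paths of the Brownian bridge; Step 5 of our proof reflects the same phenomenon. A theorem of Megrelishvili (2001) implies that continuous positive definite functions on the increasing homeomorphisms of $[0,1]$ are constant. This rules out distribution-free, $K$-continuous metrics that are literally Hilbertian. It does not rule out optimal sensitivity, as $\mu_{s,2}$ shows.

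## 7. Proofs of results

Both lower bounds use the following lemma.

**Lemma 7.1.** *Let $\{Q_z\}$ be indexed by a neighborhood of 0 in a normed plane. Suppose that $Q_0$ has a density, that the family is differentiable in quadratic mean at 0 with nonsingular information, and that*

$$\mu(Q_z,Q_{z'})=(1+o(1))\|z-z'\|\qquad\text{as }z,z'\to0. \tag{7.1}$$

*If $x,v$ are linearly independent and every minimizer $r$ of $\|x-rv\|$ is at least $r_0$, then $\kappa(\mu)\ge r_0\|v\|/\|x\|$.*

**Proof.** Take $P_\theta=Q_{\theta v}$ on a small compact interval about 0. This model is regular, with $b_0(\varepsilon)\sim\varepsilon/\|v\|$. Let $P=Q_{tx}$ with $t\downarrow0$, so that $\mu(P,P_0)\sim t\|x\|$. An MD solution exists by continuity, and is $O(t)$ by (2.1). Since $t^{-1}\mu(P,P_{tr})\to\|x-rv\|$ locally uniformly in $r$, every limit point of $\hat\theta/t$ is at least $r_0$. □

### Proof of Proposition 3.1

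Boundedness gives $\|\nu\|\le C\|\nu\|_1$. A regular model is differentiable in $L_1$ with injective derivative, so $b_0(\varepsilon)\sim c\varepsilon$. Thus $\kappa\le2$ by (2.1).

Let $E$ be the space of smooth compactly supported functions with integral zero, with the given norm. For smooth compactly supported $\psi$ and $f\in E$, the convolution $\psi*f$ is an $L_1$ limit of Riemann sums of translates of $f$. Hence

$$\|\psi*f\|\le\|\psi\|_1\|f\|. \tag{7.2}$$

Fix $\psi\in E$ with $\|\psi\|_1=1$, and a smooth compactly supported probability density $\beta$. Write $\psi_t=t^{-d}\psi(\cdot/t)$, and similarly $\beta_\sigma$. Then $\|\psi_t\|=\|\psi\|>0$, and

$$\|\psi_t*\beta_\sigma\|_1\le Ct/\sigma,\qquad\|\psi_t*\beta_\sigma-\psi_t\|_1\le C\sigma/t .$$

Put $e_j=\beta_{L^{-2j}}$ for $j\ge0$. Let $f$ be a convex combination of the $e_j$ with $j\le k$, and let $g$ be one of those with $j>k$. Taking $t=L^{-2k-1}$ and using (7.2), we get

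$$\|g-f\|\ge\|\psi_t*(g-f)\|\ge\|\psi\|-C/L\ge\|\psi\|/2, \tag{7.3}$$

provided $L$ is large.

If the completion of $E$ were reflexive, the bounded sequence $e_j-e_0$ would have a weakly convergent subsequence. By Mazur's theorem, convex combinations from every tail would approach its limit in norm, contradicting (7.3).

James (1964) proved that a nonreflexive Banach space contains, for each $\delta>0$, unit vectors $x,y$ with both $\|x+y\|$ and $\|x-y\|$ greater than $2-\delta$. By density we may take them in $E$. The triangle inequality gives

$$\|a_1x+a_2y\|\ge(1-\delta)(|a_1|+|a_2|).$$

Put $\eta=\sqrt\delta$ and $v=x+(1-\eta)y$. Then $\|x-v\|=1-\eta$, while for $r\le1$,

$$\|x-rv\|\ge(1-\delta)\{1-\eta+\eta(1-r)\}.$$

So every minimizer has $r\ge1-\eta$. Apply Lemma 7.1 to the densities $\varphi+z$, where $\varphi$ is the standard normal density and $z$ is a small element of the span of $x,y$. It gives $\kappa\ge(1-\eta)(1-\delta)(2-\eta)$. Let $\delta\to0$. □

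### Proof of Proposition 4.1(a)

Put $\alpha=s-1/p>0$. We use three inequalities:

$$|u(y)-u(z)|\le C\|u\|\,|y-z|^\alpha, \tag{7.4}$$

$$\|u\|\le C\|u\|_\infty^{1-s}\|u'\|_\infty^{s},\qquad\|u\|\le C\|u'\|_2 . \tag{7.5}$$

The first is the Sobolev embedding [Garsia, Rodemich and Rumsey (1970)]. For the other two, with $u$ absolutely continuous, write

$$\|u\|^p=2\int_0^1A(r)r^{-1-sp}dr,\qquad A(r)=\int_0^{1-r}|u(y+r)-u(y)|^pdy, \tag{7.6}$$

and use $A(r)\le\min(2\|u\|_\infty,r\|u'\|_\infty)^p$ and $A(r)\le r^{1+p/2}\|u'\|_2^p$.

Paths can be reversed and concatenated, so $\mu$ is symmetric and satisfies the triangle inequality. The paths $G_t$ and $G_t\circ g$ have the same field, so $\mu$ is distribution-free. By (7.4), $\|u\|_\infty\le C\|u\|$, and hence $K\le C\mu$.

For the upper bounds, consider the straight path $G_t=F+tD$, where $D=G-F$. Let $f,g$ be densities of $F,G$ with respect to $F+G$, let $q_t$ be the quantile function of $G_t$, and put $\tau=\min(t,1-t)$. For $0<t<1$ define

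$$u_t(y)=\int_0^y\frac{g-f}{(1-t)f+tg}\big(q_t(z)\big)\,dz .$$

Since $q_t(z)\le x$ exactly when $z\le G_t(x)$, we have $u_t(G_t(x))=D(x)$. So $u_t$ is a field for this path. It is linear across each jump of $G_t$, so $u_t(y)$ lies between $D(q_t(y)-)$ and $D(q_t(y))$. Therefore

$$\|u_t\|_\infty\le K(F,G),\qquad\|u_t'\|_\infty\le1/\tau,\qquad\|u_t'\|_2^2=\int\frac{(g-f)^2}{(1-t)f+tg}\le\frac{2H^2(F,G)}{\tau}.$$

Apply (7.5) and integrate over $t$. □

### Proof of Proposition 4.1(b)

Let $U$ be the uniform distribution function and $U_n$ its empirical version. We may take $F_n=U_n\circ F$. Composing the straight path from $U$ to $U_n$ with $F$ gives a path from $F$ to $F_n$ with the same field $u_t$. It suffices to bound this field.

Now $D=U_n-U$, and $q_t$ is Lipschitz with constant $1/\tau$. Define $A(r)$ by (7.6) for $u=u_t$, and put $h=r/\tau$. We claim that

$$EA(r)\le C\min(h^2,\ h/n,\ 1/n)^{p/2}. \tag{7.7}$$

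For $h\le1/n$ this follows from $\|u_t'\|_\infty\le1/\tau$. For $h\ge1$ it follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

For $1/n<h<1$, cover $[0,1]$ by $O(1/h)$ half-open intervals $I$ of length $h$. Let $\omega_I$ be the oscillation of $D$ on the concentric interval of length $5h$. Conditioning on the number of observations in that interval, and using DKW and binomial moment bounds, gives $E\omega_I^m\le C_m(h/n)^{m/2}$ for every $m\ge2$.

The set of $y$ with $q_t(y)\in I$ has measure at most $h+\omega_I$. On this set, $|u_t(y+r)-u_t(y)|\le\omega_I$. Thus

$$A(r)\le\sum_I(h+\omega_I)\,\omega_I^p .$$

Since $(h/n)^{1/2}\le h$, this proves (7.7). Substitution in (7.6) yields

$$E\|u_t\|^p\le C\tau^{-sp}\int_0^\infty\min(h^2,h/n,1/n)^{p/2}h^{-1-sp}\,dh\le C\tau^{-sp}n^{-p\min(1/2,\,1-s)},$$

where we used $s\ne\frac12$. Take $p$th roots and integrate over $t$. □

For part (c) we need the fact that orthogonality in $L_p$ is nearly symmetric when $p$ is near 2.

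**Lemma 7.2.** *Let $y,w$ belong to an $L_p$ space, $p\ge2$. If $\|y\|_p\le\|y+rw\|_p$ for all real $r$, then*

$$\Big|\int|w|^{p-2}wy\Big|\le(p-2)\|w\|_p^{p-1}\|y\|_p .$$

**Proof.** We may assume that both norms are 1. Differentiation gives $\int|y|^{p-2}yw=0$. For $0<r\le1$,

$$r-r^{p-1}\le(p-2)\,r\log(1/r)\le(p-2)/2 .$$

By homogeneity, $\big||w|^{p-2}wy-|y|^{p-2}yw\big|\le\frac{p-2}2(|y|^p+|w|^p)$ pointwise. Integrate. □

### Proof of Proposition 4.1(c)

Let $\{F_\theta\}$ be regular, with score $S$ at 0. Put

$$v_\theta(y)=\int_0^y\theta^{\mathrm T}S(F_0^{-1}(z))\,dz .$$

By (7.5), $\theta\mapsto v_\theta$ is an injective linear map into $X$.

*A smooth approximation.* Consider unit vectors $e_j\to e$. Fix a small $\eta>0$, and choose $w\in C_c^\infty(0,1)$ with $\|w'-v_e'\|_2\le\eta$. Below, the constants $C$ do not depend on $\eta$, although the $O$ and $o$ terms may.

Put $\psi_a(y)=y+aw(y)$. The law $\psi_a\circ F_0$ has density $1+aw'(F_0)$ with respect to $P_0$. Differentiability in quadratic mean and the bound $\mu\le CH$ give

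$$\mu(F_{ae_j},\psi_a\circ F_0)\le C\eta|a| \tag{7.8}$$

for small $|a|$ and large $j$.

*Deforming a path.* If $G_t$ is a path with field $u_t$, then $\psi_{(1-t)a}\circ G_t$ is a path with field

$$\{u_t-aw+(1-t)aw'u_t\}\circ\psi_{(1-t)a}^{-1}.$$

By a change of variables, composition with $\psi_a^{-1}$ multiplies the norm by $1+O(a)$. By (7.4), multiplication by $w'$ is bounded on $X$. So if $a$ and the length of the path are $O(\varepsilon)$,

$$\mu(\psi_a\circ G_0,G_1)\le\int_0^1\|u_t-aw\|\,dt+O(\varepsilon^2). \tag{7.9}$$

*A linear functional.* Write $\Delta u=u(y)-u(z)$, and define

$$\ell(u)=\|w\|^{1-p}\iint\frac{|\Delta w|^{p-2}\,\Delta w\,\Delta u}{|y-z|^{1+sp}}\,dy\,dz .$$

This functional has norm 1 on $X$, and $\ell(w)=\|w\|$. Removing a thin neighborhood of the diagonal from the integral gives a functional $m$ of norm at most 1, within $\eta$ of $\ell$ in norm. It has the form $m(u)=\int u(y)M(y)\,dy$ with $M$ bounded. Put

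$$T(G)=\int_0^1G(F_0^{-1}(y))M(y)\,dy .$$

Then

$$T(\psi_a\circ F_0)-T(F_0)=a\,m(w),\qquad m(w)\ge(1-\eta)\|w\|. \tag{7.10}$$

On a path of length $O(\varepsilon)$ starting within $O(\varepsilon)$ of $F_0$, we have $G_t(F_0^{-1}(y))=y+O(\varepsilon)$ uniformly. Hence, by (7.4),

$$T(G_1)-T(G_0)=\int_0^1m(u_t)\,dt+O(\varepsilon^{1+\alpha}). \tag{7.11}$$

*The gauge.* Apply (7.9) to a constant path, and (7.10) and (7.11) to a nearly shortest path. This gives

$$(1-\eta)|a|\,\|w\|+o(a)\le\mu(F_0,\psi_a\circ F_0)\le|a|\,\|w\|+o(a).$$

Use (7.8) and let $\eta\to0$. By compactness of the unit sphere, $\mu(F_\theta,F_0)=\|v_\theta\|+o(|\theta|)$. Consequently

$$b_0(\varepsilon)\sim\varepsilon\max\{|\theta|:\|v_\theta\|\le1\}. \tag{7.12}$$

*The MD solutions.* Take a sequence $\varepsilon=\varepsilon_j\to0$, laws $G$ with $\mu(G,F_0)\le\varepsilon$, and MD solutions $\hat\theta=\hat ae_j$ at $G$, where $\hat a\ge0$. Passing to a subsequence, we may assume $e_j\to e$. By (2.1) and (7.12), $\hat a\le C\varepsilon$. All the following inequalities are for large $j$.

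Put $\rho=\mu(\psi_{\hat a}\circ F_0,G)$. By (7.8), $\rho\le(1+C\eta)\varepsilon$. After a change of time, there is a path from $\psi_{\hat a}\circ F_0$ to $G$ with $\|u_t\|\le\rho+\varepsilon^2$ for almost all $t$. Write

$$\|u\|_*=\Big(\int_0^1\|u_t\|^pdt\Big)^{1/p},$$

which is an $L_p$ norm, and regard $w$ as a field constant in time. Let $a$ minimize $\|u-aw\|_*$, and put $\bar u=u-aw$. Then $|a|\le2\|u\|_*/\|w\|\le C\varepsilon$.

The maps $\psi_a\circ\psi_{\hat a}$ and $\psi_{\hat a+a}$ differ by $O(\varepsilon^2)$ in $C^1$. Their compositions with $F_0$ are therefore at distance $O(\varepsilon^2)$ in $H$, and so in $\mu$. The minimizing property of $\hat\theta$, with (7.8) and (7.9), gives

$$\rho\le\mu(F_{(\hat a+a)e_j},G)+C\eta\varepsilon\le\mu(\psi_a\circ\psi_{\hat a}\circ F_0,G)+C\eta\varepsilon\le\|\bar u\|_*+C\eta\varepsilon .$$

Thus $\|\bar u\|_*\le\|u\|_*\le\|\bar u\|_*+C\eta\varepsilon$. The choice of $a$ also gives $\|(u+\bar u)/2\|_*\ge\|\bar u\|_*$. By Clarkson's inequality,

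$$\|aw/2\|^p\le\tfrac12\big(\|u\|_*^p+\|\bar u\|_*^p\big)-\|(u+\bar u)/2\|_*^p\le C\eta\varepsilon^p .$$

Lemma 7.2 gives $|\int\ell(\bar u_t)\,dt|\le(p-2)\|\bar u\|_*$. Together these bounds imply

$$\Big|\int_0^1m(u_t)\,dt\Big|\le(p-2+C\eta^{1/p})\varepsilon .$$

By (7.11), the same bound holds for $|T(G)-T(\psi_{\hat a}\circ F_0)|$. Applied to a nearly shortest path from $F_0$ to $G$, (7.11) also gives $|T(G)-T(F_0)|\le\varepsilon+o(\varepsilon)$. Hence (7.10) yields

$$(1-\eta)\,\hat a\,\|w\|\le(p-1+C\eta^{1/p})\varepsilon .$$

Let $j\to\infty$ and then $\eta\to0$. We obtain $\limsup\|v_{\hat\theta}\|/\varepsilon\le p-1$. With (7.12), this proves (c). □

### Proof of Proposition 4.2

Suppose that $\mu$ is distribution-free and root-$n$, and that $b/b_0\to1$ at every regular one-parameter model.

Let $\mathcal F$ be the set of continuous, strictly increasing distribution functions on $\mathbf R$. Any two of them differ by an increasing homeomorphism. So there is one constant $A$ such that, for all $F\in\mathcal F$ and all $n$,

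$$\Pr\{\mu(F_n,F)>A/\sqrt n\}\le\tfrac14 . \tag{7.13}$$

*Step 1: comparison with Hellinger distance.* Let $F,G\in\mathcal F$ have $0<H=H(F,G)\le\frac14$, and put $n=\lfloor1/(16H^2)\rfloor$. The $n$-fold products are at variation distance at most $\sqrt nH\le\frac14$. By (7.13), some empirical distribution is within $A/\sqrt n$ of both $F$ and $G$. Therefore

$$\mu(F,G)\le CH(F,G). \tag{7.14}$$

A small displacement of a sample without ties is equivalent, by invariance, to a small Hellinger change in $F$. So (7.14) also shows that $\mu(F_n,F)$ is continuous at such samples, and no measurability questions arise below.

*Step 2: the infinitesimal norm.* For an increasing homeomorphism $\phi$ of $[0,1]$, put $N(\phi)=\mu(F,\phi\circ F)$. This does not depend on $F\in\mathcal F$, and

$$N(\phi\circ\psi)\le N(\phi)+N(\psi),\qquad N(\phi^{-1})=N(\phi).$$

By (7.14), $N$ is Lipschitz in the $C^1$ norm near the identity.

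Let $E=C_c^\infty(0,1)$, and let $e^{tw}$ be the flow of the vector field $w\in E$. The function $t\mapsto N(e^{tw})$ is even, subadditive and $O(|t|)$. Hence

$$\|w\|:=\lim_{t\downarrow0}\frac{N(e^{tw})}t=\sup_{t>0}\frac{N(e^{tw})}t \tag{7.15}$$

exists. It is absolutely homogeneous, and is positive for $w\ne0$ because $\mu$ is a metric. The triangle inequality follows from $e^{tv}\circ e^{tw}=e^{t(v+w)}+O(t^2)$ in $C^1$. For the rest of this proof, $\|\cdot\|$ denotes this norm.

The Lipschitz property of $N$ gives $N(\mathrm{id}+z)=(1+o(1))\|z\|$ as $z\to0$ in any finite-dimensional subspace of $E$. In such a subspace,

$$(\mathrm{id}+z_1)\circ(\mathrm{id}+z_2)^{-1}=\mathrm{id}+z_1-z_2+o(\|z_1-z_2\|)$$

in $C^1$, as $z_1,z_2\to0$. Taking $F$ normal, we see that the family $Q_z=(\mathrm{id}+z)\circ F$ satisfies (7.1). Its Fisher information is the quadratic form $\|z'\|_2^2$.

*Step 3: the norm comes from an inner product.* Write $y\perp v$ if $\|y+rv\|\ge\|y\|$ for all real $r$. A normed space of dimension at least 3 in which $\perp$ is symmetric is an inner product space [James (1947)]. We verify symmetry.

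Let $y\perp v$, with $y$ and $v$ nonzero. Fix $a\ne0$ and $\eta>0$, and put $x=v+ay$ and $v_\eta=v+\eta x$. Then

$$\|x-rv_\eta\|=\|(1-r\eta)ay+(1-r\eta-r)v\|\ge|1-r\eta|\,\|ay\|,$$

with equality at $r_0=1/(1+\eta)$. The right side is strictly larger for $r<r_0$ than at $r_0$. So every minimizer is at least $r_0$, and the one-parameter model in Lemma 7.1 gives $r_0\|v_\eta\|\le\|x\|$. Letting $\eta\to0$, we get $\|v\|\le\|v+ay\|$. Thus $v\perp y$.

*Step 4: a Hilbert–Schmidt bound.* Let $h_1,\dots,h_k\in E$ have orthonormal derivatives in $L_2$. The model $Q_z$, with $z=\sum\theta_ih_i$, has identity information matrix. Restrict it to a small ball on which the ratio of $\mu$ to the norm in (7.1) lies between $\frac12$ and 2.

Let $\hat z$ minimize $\mu(F_n,Q_z)$ to within $1/n$ over a countable dense subset of the ball. Under every $z$ in the ball,

$$\|\hat z-z\|\le4\mu(F_n,Q_z)+2/n .$$

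By (7.13), $\sqrt n\|\hat z-z\|\le B:=4A+2$ with probability at least $\frac34$.

The local asymptotic minimax theorem says that, for a bowl-shaped loss, the local asymptotic maximum risk of any estimator is at least the expected loss of a centered normal vector with covariance the inverse information [van der Vaart (1998), Theorem 8.11]. Apply it to the loss $1\{\|\cdot\|>B\}$. With $Z_i$ independent standard normal and $W=\|\sum Z_ih_i\|^2$, it gives $\Pr(W>B^2)\le\frac14$.

By Step 3, $W$ is a nonnegative Gaussian quadratic form, so $EW^2\le3(EW)^2$. The Paley–Zygmund inequality gives $\Pr(W>EW/10)\ge0.27$. Hence

$$\sum_{i\le k}\|h_i\|^2=EW\le10B^2 .$$

The derivatives of elements of $E$ are dense in the mean-zero subspace of $L_2[0,1]$. So $w'\mapsto w$ extends to a Hilbert–Schmidt operator from that subspace into the completion of $E$. Equivalently, there are $a_i\in L_2$ with

$$\|w\|^2=\sum_i\langle w',a_i\rangle^2,\qquad\sum_i\|a_i\|_2^2<\infty. \tag{7.16}$$

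*Step 5: moving one level.* Let $0<y_0<y_1<1$, and let $J\subset(0,1)$ be an open interval containing $[y_0,y_1]$. Choose a smooth $\beta$, equal to 1 on $[0,1]$ and supported in $(-1,2)$. For a large integer $m$, put $h=(y_1-y_0)/m$ and

$$w_k(y)=\beta\Big(\frac{y-y_0}h-k\Big),\quad0\le k<m,\qquad\phi_m=e^{hw_{m-1}}\circ\cdots\circ e^{hw_0}.$$

Then $\phi_m(y_0)=y_1$, and $\phi_m$ is the identity outside $J$. By (7.15), the Cauchy–Schwarz inequality and (7.16),

$$N(\phi_m)^2\le\Big(h\sum_k\|w_k\|\Big)^2\le h\sum_k\|w_k\|^2=\sum_iR_m(a_i),$$

where $R_m(a)=h\sum_k\langle w_k',a\rangle^2$.

At most three of the supports overlap at a point, and $h\|w_k'\|_2^2=\|\beta'\|_2^2$. Thus $R_m(a)\le3\|\beta'\|_2^2\|a\|_2^2$. For smooth $a$, integration by parts gives $\langle w_k',a\rangle=O(h)$, so $R_m(a)\to0$. By density the same holds for every $a\in L_2$. Dominated convergence now gives $N(\phi_m)\to0$.

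Thus a level can be moved upward at arbitrarily small cost, changing nothing outside a given neighborhood of its route. Taking inverses moves it downward.

*Step 6: the contradiction.* Fix distinct $F,G\in\mathcal F$. By (7.13), there are $x_1<\dots<x_n$ whose empirical distribution $G_n$ satisfies $\mu(G_n,G)\le A/\sqrt n$.

Use Step 5 to move each level $F(x_i)$ to $G(x_i)$. First make the upward moves, starting from the highest level. Then make the downward moves, starting from the lowest. In this order, no route meets another of the $n$ levels. We obtain $\tilde F\in\mathcal F$ with $\mu(F,\tilde F)\le1/n$ and $\tilde F(x_i)=G(x_i)$ for all $i$.

The homeomorphism $g=G^{-1}\circ\tilde F$ fixes each $x_i$. Therefore $G_n\circ g=G_n$ and $G\circ g=\tilde F$, so that $\mu(G_n,\tilde F)=\mu(G_n,G)$. It follows that

$$\mu(F,G)\le1/n+2A/\sqrt n$$

for every $n$. This is impossible for a metric. □

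### Proof of Proposition 5.1

Write $Pf=\int f\,dP$, and let $B_R$ be the closed ball of radius $R$ about 0. We first note that, for smooth compactly supported $f$,

$$|Pf-Qf|\le C_fK(P,Q). \tag{7.17}$$

Indeed, Fourier inversion in polar coordinates writes $f(x)$ as an average of $h_u(u^{\mathrm T}x)$ over unit vectors $u$, where $\hat h_u(r)=c|r|^{d-1}\hat f(ru)$. The Fourier transform of $h_u'$ and its derivative are bounded in $L_2$, uniformly in $u$. So $\|h_u'\|_1$ is bounded, and integration by parts gives (7.17).

*Weights.* For each integer $R\ge1$, choose a finite family $\mathcal S_R$ of smooth functions $\psi:\mathbf R^d\to[0,1]$, vanishing outside $B_{2R}$, such that:

1. each $\psi$ equals 1 at all points of $B_R$ farther than $3/R$ from some hyperplane $L_\psi$;
2. for each hyperplane $L$, some $\psi$ vanishes at all points within $1/R$ of $L$.

Such a family is obtained from a finite net in the compact set of hyperplanes that meet $B_{2R+1}$. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,\frac12]$ and positive elsewhere. Put

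$$w_R(P)=\prod_{\psi\in\mathcal S_R}\chi(P\psi).$$

If slabs of width tending to zero have $P$-mass at least $\gamma-o(1)$, with $\gamma>0$, then by tightness a subsequence converges to a hyperplane of mass at least $\gamma$. So property 1 shows that $w_R(P)>0$ for large $R$ whenever $P\in\mathcal P_*$. If $P$ has a density, it shows that $\min_{\psi\in\mathcal S_R}P\psi\to1$.

For each $N$ there is a compact set $\Gamma_N$ in the affine group such that, for all $P$ and all $R,R'\le N$,

$$w_R(g^{-1}P)>0\ \text{ and }\ w_{R'}(h^{-1}P)>0\quad\text{imply}\quad g^{-1}h\in\Gamma_N. \tag{7.18}$$

To see this, take $g$ to be the identity and write $h(x)=Ax+t$. Both $B_{2N}$ and $hB_{2N}$ have mass greater than $\frac12$. If $\|A^{-1}\|>2N^2$, then $hB_{2N}$ lies within $1/N$ of a hyperplane, and property 2 gives $w_R(P)=0$. So $\|A^{-1}\|\le2N^2$, and by symmetry $\|A\|\le2N^2$. The two sets intersect, which bounds $t$.

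*The embedding.* Let $f_0=1$. Let $f_1,f_2,\dots$ be smooth compactly supported functions with values in $[0,1]$ and with span dense in $C_0(\mathbf R^d)$. Define continuous functions on the affine group by

$$\Phi_{R,j}(P)(g)=w_R(g^{-1}P)\cdot(g^{-1}P)f_j ,$$

and regard them as elements of $L_2$ of left Haar measure. By (7.18), each vanishes outside a set whose measure is at most that of $\Gamma_R$.

For fixed $g$, $\Phi_{R,j}(P)(g)$ is a smooth function of finitely many integrals against $g^{-1}P$. This function and its gradient vanish when $w_R(g^{-1}P)=0$. By (7.17) and the affine invariance of $K$, the map $\Phi_{R,j}$ is bounded and is Lipschitz with respect to $K$. It also has a linear Taylor expansion with remainder $O(K^2)$ in $L_2$.

Let $\Phi=(c_{R,j}\Phi_{R,j})$, with values in the Hilbert direct sum. For sufficiently small positive weights $c_{R,j}$, the bounds just obtained are square summable, and

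$$\|\Phi(Q)-\Phi(P)\|\le K(P,Q),\qquad\Phi(Q)-\Phi(P)=D_P(Q-P)+O(K^2(P,Q)).$$

Here $D_P$ is linear and bounded in the variation norm. Put $\mu(P,Q)=\|\Phi(P)-\Phi(Q)\|$. An affine map acts on $\Phi(P)$ by left translation, so $\mu$ is invariant. The halfspace distance is root-$n$ by Vapnik–Chervonenkis theory. This proves (a).

*Part* (b). Choose $R$ with $w_R(P)>0$. Every subsequence of the given laws has a further subsequence along which all coordinates of $\Phi$ converge for almost every $g$. Choose such a $g$ in the nonempty open set where $w_R(g^{-1}P)>0$. Dividing by the coordinate for $f_0$ shows that the integrals of every $f_i\circ g^{-1}$ converge to their values under $P$. This implies weak convergence.

*Part* (c). Suppose that $P\in\mathcal P_*$ and $D_P\nu=0$, where $\nu$ has total mass zero. Evaluate at the identity, with $w_R(P)>0$. The coordinate for $f_0$ shows that the derivative of $w_R$ in direction $\nu$ is zero. The other coordinates then give $\nu f_j=0$ for all $j$, so $\nu=0$.

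For a regular model it follows that

$$\Phi(P_\theta)-\Phi(P_0)=J\theta+o(|\theta|)$$

with $J$ injective. Hence $b_0(\varepsilon)\sim\varepsilon\max\{|\theta|:\|J\theta\|\le1\}$.

Let $x=\Phi(P)-\Phi(P_0)$ have norm at most $\varepsilon$. An MD solution at $P$ is $O(\varepsilon)$, and minimizes $\|x-J\theta\|^2$ up to $o(\varepsilon^2)$. By Pythagoras' theorem, $J\hat\theta$ is within $o(\varepsilon)$ of the orthogonal projection of $x$ onto the range of $J$. So $\|J\hat\theta\|\le\varepsilon+o(\varepsilon)$, which proves (c). This last argument is that of Donoho and Liu's Proposition 4.5.

*Part* (d). Since $\|\Phi(gP_0)\|$ is constant, the MD solutions are the maximizers of the continuous function

$$M(g)=\langle\Phi(P),\Phi(gP_0)\rangle .$$

This is a sum of nonnegative terms indexed by $(R,j)$.

Choose $R_0$ with $P_0\psi>\frac12+\varepsilon$ for all $\psi\in\mathcal S_{R_0}$. Then $w_{R_0}(h^{-1}P)$ is bounded away from zero for $h$ near the identity, uniformly over $V(P,P_0)\le\varepsilon$. Hence $M(\mathrm{id})\ge c_0>0$ uniformly.

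Choose $N\ge R_0$ so large that the terms with $R>N$ always sum to less than $c_0/2$. If a term with $R\le N$ is nonzero, some $h$ has $w_R(h^{-1}P)>0$ and $w_R(h^{-1}gP_0)>0$. By (7.18), both $h$ and $g^{-1}h$ lie in $\Gamma_N$. Therefore $M(g)<c_0/2$ outside the compact set $\Gamma_N\Gamma_N^{-1}$. The maximum is attained, and only in this set. □
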